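# Exact Multicalibration via Inexact Proxy Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk models are often required to be calibrated on sensitive groups whose membership they never observe. Multicalibrating on proxy groups limits the true violation to the error rate of the proxies, and in general that method does no better. We show that this floor can be removed. Suppose the proxy groups have overlapping risk distributions and their relative error $\varrho$ is below a constant. Then some deterministic model that never sees the sensitive attributes is *exactly* multicalibrated on the *true* groups. The constant does not depend on the number of groups, and the proxy errors may depend arbitrarily on the features and the outcome. The added squared error is of order $\varrho$, $\varrho^{4/3}$ or $\varrho^{3/2}$, according to the kind of overlap and whether the proxies are disjoint. All three exponents are optimal. For proxies that partition the population, we give a necessary and sufficient condition for small errors to be correctable. Finally, we show how to learn the correction from an audit sample, and we determine the optimal size of that sample up to an additive term logarithmic in the number of groups.

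## 1 Introduction

Risk scores guide decisions in medicine, lending and insurance, and a score should mean the same thing for everyone who receives it. Multicalibration [HKRR18] and its weaker relative, multiaccuracy [KGZ19], express this demand for many intersecting groups at once. When group membership is a feature, a multicalibrated model always exists, since the Bayes predictor is one.

A deployed model often cannot see attributes such as race or sex. Bharti, Clemens-Sewall, Yi and Sulam [BCYS25] initiated the study of multicalibration through proxies in this setting. They proved that a model multicalibrated on proxy groups has true violation at most the error rate of the proxies, and that their bound can be attained. Their setting also exposes a more basic difficulty. The Bayes predictor based on the available features need not be calibrated on the true groups, and possibly no model is. This leads to our question: can a model that sees only imperfect proxies be multicalibrated on the true groups, and at what cost?

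An example suggests that it can. Let $Z=\pm1$ be a fair coin, and let the proxy $\hat Z$ be $Z$ flipped with probability $\eta<1/2$. Let $S$ be an independent uniform score, and let the outcome have mean $S+\tau Z$. Consider the model $h=S+c\hat Z$. Away from the ends of its range,

$$\mathbb E[Y\mid h=v,Z=z]=v+\big(\tau-c(1-2\eta)\big)z .$$

Calibrating on the proxy gives $c=\tau(1-2\eta)$ and leaves a bias. The choice $c=\tau/(1-2\eta)$, which is the classical correction for attenuation, removes it. Thus a model can become calibrated on the truth by being deliberately miscalibrated on the proxy.

The example relies on independent noise, a single attribute and an additive model, and it fails at the extreme scores. We prove a general theorem without these restrictions.

### 1.1 Related Work

**Measuring fairness.** Without records that link outcomes to sensitive attributes, disparities are only partially identified [KMZ22]. The closest work to ours is [BCYS25]. For a model $f$, a group $g$ and a proxy $\hat g$, it proves

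$$\mathsf{ECE}(f,g)\le \mathsf{ECE}(f,\hat g)+\min\Big(\mathsf{err}(\hat g),\sqrt{\mathsf{MSE}(f)\,\mathsf{err}(\hat g)}\Big).$$

The tightness of this bound concerns a fixed model and the worst true groups. We let the model depend on the joint distribution, and we learn it from a small linked sample. Elzayn et al. [Elz+23] use the same kind of data access for parity metrics.

**Enforcing fairness.** Parity constraints can be enforced through noisy or learned attributes [LZMV19, MOS20, Dia+22]. Existence is not in doubt there, because a constant model satisfies parity. For calibration, Liu, Simchowitz and Hardt [LSH19] bound the violation in terms of the excess risk over a predictor that sees the attribute. That bound stays positive when the attribute adds information about the outcome. Denuit, Michaelides and Trufin [DMT26] observe that a score which excludes the attribute can be multicalibrated only if the outcome is mean-independent of the attribute given the score, a case they regard as exceptional. We show that a small change to the score brings this case about. With observed groups, Reich and Vijaykumar [RV21] construct constrained calibrated scores by transporting risk distributions, and Collina et al. [CLNR26] determine the sample complexity of multicalibration.

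**Techniques.** Our existence criterion and algorithm follow Blackwell's approachability argument [Bla56]. We use an exponential potential as in online multicalibration [Gup+22], and a difference estimator as in prediction-powered inference [Ang+23]. The idea that a forecaster can cancel calibration errors by misreporting on purpose is familiar from sequential calibration [QV21]. The main new ingredients here are the constructions that cancel the errors of all groups and levels at once, and the matching lower bounds.

### 1.2 Our Contributions

1. We prove a threshold theorem. Under overlap, a small constant relative error permits exact multicalibration on the true groups, however many there are (Theorem 4.3).
2. We determine the price in squared error, with optimal exponents $1$, $4/3$ and $3/2$ (Theorems 4.3 and 4.4).
3. We show that small relative error and overlap are both needed. For partitions we identify the exact overlap condition (Theorems 4.5 and 4.6).
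4. We give an algorithm that learns the correction, with a lower bound on the number of sensitive labels that any algorithm needs (Theorems 5.1 and 5.2).

**Organization.** Sections 2 and 3 give the setting and definitions. Section 4 treats existence and price, Section 5 treats learning, and Section 6 concludes. The proofs are in Appendix A.

## 2 Preliminaries

**Notation.** An individual has features $X$, sensitive attributes $Z$ and an outcome $Y\in\{0,1\}$. The *risk* is $p=\mathbb E[Y\mid X]$. The true groups $g_j=g_j(X,Z)\in\{0,1\}$, for $j=1,\dots,k$, may intersect.

Each group has a proxy $\hat g_j=\hat g_j(X)\in[0,1]$ that takes finitely many values, and not all proxies vanish almost surely. The proxies are *hard* if they are $\{0,1\}$-valued, and *disjoint* if at most one is nonzero at each point. We write $g$ and $\hat g$ for the vectors, and set

$$\mathsf{err}(\hat g_j)=\mathbb E|g_j-\hat g_j|,\qquad \eta=\max_j\mathsf{err}(\hat g_j).$$

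A *model* $h$ has a finite set of levels $V\subset[0,1]$ and predicts $v\in V$ with probability $h(v\mid X)$. It never uses $Z$. Its excess error is

$$\mathsf{Exc}(h)=\mathsf{MSE}(h)-\mathsf{MSE}(p)=\mathbb E(h-p)^2 .$$

We write $\mathcal H(V,B)$ for the models with levels in $V$ and $\mathsf{Exc}(h)\le B$. Positive and negative parts are denoted $x_+$ and $x_-$.

**Problem Setting.** As in [BCYS25], samples of $(X,Y)$ are plentiful, and we treat their distribution as known. One may replace $X$ by a summary such as $(f(X),\hat g(X))$, where $f$ is an existing model. Then $h$ is a post-processing of $f$, and $\mathsf{MSE}(h)\le\mathsf{MSE}(f)+\mathsf{Exc}(h)$. In Section 5 the learner also receives an *audit sample* of $n$ independent copies of $(X,g,Y)$.

## 3 Multicalibration, Relative Error and Overlap

The true and proxy residuals of a model are the $k\times|V|$ matrices

$$R_{j,v}(h)=\mathbb E[g_j(v-Y)\mathbf 1\{h=v\}],\qquad \hat R_{j,v}(h)=\mathbb E[\hat g_j(v-p)\mathbf 1\{h=v\}].$$

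**Definition 3.1 (Multicalibration).** Let $\mathsf{ECE}(h,g_j)=\sum_v|R_{j,v}(h)|$ and $\mathsf{ECE}^{\max}(h)=\max_j\mathsf{ECE}(h,g_j)$. The model is *exactly multicalibrated* if $\mathsf{ECE}^{\max}(h)=0$. It is *exactly multiaccurate* if $\mathbb E[g_j(h-Y)]=0$ for every $j$.

These are the measures used in [BCYS25], and the first property implies the second. To measure the quality of the proxies, put $e=\mathbb E[g\mid X,Y]-\hat g$.

**Definition 3.2 (Relative error).** The relative error $\varrho\in[0,\infty]$ is the least number such that

$$\mathbb E|\langle\omega,e\rangle|\le\varrho\,\mathbb E|\langle\omega,\hat g\rangle|\qquad\text{for all }\omega\in\mathbb R^k .$$

Three examples show its scope.

* *Known error rates.* We always have $\varrho\le\bar\varrho:=\sup_\omega\sum_j|\omega_j|\mathsf{err}(\hat g_j)\big/\mathbb E|\langle\omega,\hat g\rangle|$. For disjoint proxies, $\bar\varrho=\max_j\mathsf{err}(\hat g_j)/\mathbb E\hat g_j$.
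* *Many attributes.* Suppose the pairs $(g_j,\hat g_j)$ are independent, and each consists of two fair coins that disagree with probability $\eta$. Khintchine's inequality [Sza76] gives $\mathbb E|\langle\omega,\hat g\rangle|\ge\|\omega\|_2/3$. Hence $\varrho\le3\sqrt\eta$ for every $k$, whatever the outcome.
* *Weak proxies.* Let $Z$ be binary, and let $q=\mathbb P[Z=1\mid X]$ equal $\frac12\pm\alpha$ with equal probability. Suppose that, given $X$, the value of $Z$ changes the mean outcome by at most $\tau$. For the groups $(1,Z)$ and proxies $(1,q)$, we have $\mathbb E|e_2|=2\mathbb E|\mathrm{Cov}(Z,Y\mid X)|\le\tau/2$. Thus $\varrho\le\tau/(2\alpha)$, which can be small even if $Z$ is nearly unpredictable.

A correction needs individuals of different risks to move between levels. Suppose that $p$ has a density supported on $[a,b]$. For a nonnegative function $w$ of $\hat g$, let $\pi_w$ be the density of the measure $A\mapsto\mathbb E[w\mathbf 1\{p\in A\}]$.

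**Definition 3.3 (Overlap).** Let $\beta\in(0,1]$. The proxies have *strong $\beta$-overlap* if, given each value of $\hat g$, the density of $p$ lies in $[\beta,1/\beta]$ on $[a,b]$. They have *weak $\beta$-overlap* if, for every $u=\langle\omega,\hat g\rangle$ and all $s,t\in[a,b]$,

$$\beta\,\mathbb E|u|\le\pi_{u_+}(s)+\pi_{u_-}(t)\le\beta^{-1}\mathbb E|u| .$$

Strong overlap implies weak overlap. The weak form involves only linear combinations of proxies, so it suits large families whose cells are tiny. Both are properties of the observable distribution of $(X,Y)$.

## 4 Eliminating Multigroup Fairness Violations

We begin with a criterion that needs no overlap assumption. For $\lambda\in\mathbb R^{k\times V}$ with columns $\lambda_v$, define

$$N(\lambda)=\mathbb E\max_{v\in V}|\langle\lambda_v,e\rangle| .$$

This bounds how far proxy errors can move the residual matrix in direction $\lambda$.

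**Definition 4.1.** For $\kappa\in[0,1]$, a nonempty class $\mathcal H=\mathcal H(V,B)$ is *$\kappa$-offsetting* if $\max_{h\in\mathcal H}\langle\lambda,\hat R(h)\rangle\ge\kappa N(\lambda)$ for every $\lambda$.

**Lemma 4.2.** *If $\mathcal H$ is $\kappa$-offsetting, then some $h\in\mathcal H$ satisfies $\mathsf{ECE}(h,g_j)\le(1-\kappa)\,\mathsf{err}(\hat g_j)$ for every $j$. If the distribution of $X$ is atomless, $h$ can be taken deterministic.*

The proof is in Appendix A.1. Our main result shows that a small accuracy budget suffices to offset all of the error.

**Theorem 4.3.** *For every $\beta$ there are $c\in(0,1)$ and $C>0$, depending only on $\beta$, for which the following holds. Choose $r$ from the table.*

| Assumption | $r$ | Price $\varrho^{2/r}$ |
|---|---|---|
| Weak $\beta$-overlap | $2$ | $\varrho$ |
| Strong $\beta$-overlap | $3/2$ | $\varrho^{4/3}$ |
| Strong $\beta$-overlap and disjoint proxies | $4/3$ | $\varrho^{3/2}$ |

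*For each $\delta\in(0,c]$ there is an explicit grid $V$ with $|V|\le1/\delta$ such that $\mathcal H(V,C\delta^2)$ is $\min(1,\delta^r/\varrho)$-offsetting. Hence some deterministic model satisfies*

$$\mathsf{Exc}(h)\le C\delta^2,\qquad \mathsf{ECE}(h,g_j)\le\Big(1-\frac{\delta^r}{\varrho}\Big)_+\mathsf{err}(\hat g_j)\quad\text{for all }j .$$

*In particular, if $0<\varrho\le c^2$, there is an exactly multicalibrated deterministic model with $\mathsf{Exc}(h)\le C\varrho^{2/r}$.*

The proof is in Appendix A.2. Calibration on the proxies gives the bound $\mathsf{err}(\hat g_j)$. The theorem multiplies this by a factor that reaches zero while the proxies still err at a constant rate.

The three exponents come from three norms. Write $u_v=\langle\lambda_v,\hat g\rangle$. In the three settings, an accuracy budget of order $\delta^2$ lets us move the proxy residual in direction $\lambda$ by $\delta^2\mathbb E\|u\|_1$, $\delta^{3/2}\mathbb E\|u\|_2$ and $\delta^{4/3}\mathbb E\|u\|_\infty$, respectively. In each setting, $N(\lambda)$ is at most $\varrho$ times the same expected norm.

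None of the exponents can be improved, even by randomized models with arbitrarily many levels.

**Theorem 4.4.** *There is an absolute constant $c>0$ such that each setting of Theorem 4.3 contains instances with $\beta=1/2$ and arbitrarily small $\varrho>0$ for which the following hold.*

1. *Weak overlap: no model with $\mathsf{Exc}(h)\le c\varrho/\ln^{3/2}(1/\varrho)$ is exactly multicalibrated.*
2. *Strong overlap: every model with $\mathsf{Exc}(h)\le c\varrho^{4/3}$ has $\mathsf{ECE}^{\max}(h)\ge\eta/32$.*
3. *Strong overlap with a single group: every model with $\mathsf{Exc}(h)\le c\varrho^{3/2}$ has $\mathsf{ECE}^{\max}(h)\ge\eta/32$.*

*The proxies in parts 2 and 3 are hard.*

The proof is in Appendix A.3. In parts 2 and 3, multiplying the accuracy budget by a constant takes the best possible violation from order $\eta$ to zero.

We next show that the relative error must be bounded. This holds for every family of hard proxies that includes the whole population.

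**Theorem 4.5.** *Fix the distribution of $(X,Y)$, hard proxies with $\hat g_1\equiv1$, and numbers $\eta_j\in[0,1)$ with $\eta_1=0$. Suppose that*

$$\sup_\omega\frac{\sum_j\eta_j|\omega_j|}{\mathbb E|\langle\omega,\hat g\rangle|}>\frac{2}{\mathbb E\min(p,1-p)} .$$

*Then there are true groups with $\mathsf{err}(\hat g_j)\le\eta_j$ for which no model is even exactly multiaccurate.*

Under weak overlap, the density of $p$ is at most $1/\beta$ here, so $\mathbb E\min(p,1-p)\ge\beta/4$. Thus, for each such family, the error rates guarantee the existence of an exact model when $\bar\varrho$ is below a constant, and fail to do so when $\bar\varrho>8/\beta$.

The density assumptions in Theorem 4.3 serve mainly to control the price. For partitions, existence has a simpler characterization. Let $\mu_j=\mathbb E[Y\mid\hat g_j=1]$ be the base rate of cell $j$. Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme base rates, and put

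$$\sigma=\min_j\min\Big(\mathbb E[(p-\mu_{\max})_+\mid\hat g_j=1],\ \mathbb E[(\mu_{\min}-p)_+\mid\hat g_j=1]\Big).$$

**Theorem 4.6.** *Suppose hard proxies partition the population into $k\ge2$ cells of positive probability, and $0<p<1$.*

1. *If $\sigma>0$ and $\varrho\le\sigma^2/8$, an exactly multicalibrated model exists.*
2. *If $\sigma=0$, there are true partitions with arbitrarily small proxy errors for which no model is exactly multicalibrated.*

So all sufficiently small errors are correctable if and only if every cell contains risks above the highest base rate and below the lowest. Theorems 4.5 and 4.6 are proved in Appendix A.4.

## 5 Learning the Correction from an Audit

The model in Lemma 4.2 depends on the unknown errors $e$. We can find it without learning where the proxies fail. Algorithm 1 keeps a running estimate $S$ of the true residuals and uses the proxies to push that estimate toward zero. Its potential is

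$$\Phi(S)=\sum_{j=1}^k\prod_{v\in V}\cosh(sS_{j,v}).$$

> **Algorithm 1: Audited Proxy Correction**
>
> **Input:** a class $\mathcal H=\mathcal H(V,B)$, a step size $s$, and an audit sample $(X_t,g_t,Y_t)_{t\le n}$.
>
> 1. Set $S^0=0$.
> 2. For $t=1,\dots,n$:
>    * Choose $h_t\in\arg\min_{h\in\mathcal H}\Phi\big(S^{t-1}+\hat R(h)\big)$.
>    * Set $D^t_{j,v}=\big(g_{t,j}-\hat g_j(X_t)\big)(v-Y_t)\,h_t(v\mid X_t)$.
>    * Set $S^t=S^{t-1}+\hat R(h_t)+D^t$.
> 3. Return the mixture $\bar h(v\mid x)=\frac1n\sum_th_t(v\mid x)$.

Each step is a convex program determined by $S^{t-1}$ and the distribution of $(X,Y)$.

**Theorem 5.1.** *Let $\mathcal H(V,B)$ be $\kappa$-offsetting. Let $\zeta\in(0,1)$, $\Lambda=|V|+\ln(2k/\zeta)$, $n\ge\Lambda/\eta$ and $s=\sqrt{\Lambda/(n\eta)}$. Then $\mathsf{Exc}(\bar h)\le B$, and with probability at least $1-\zeta$,*

$$\mathsf{ECE}^{\max}(\bar h)\le(1-\kappa)\eta+4\sqrt{\eta\Lambda/n}.$$

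The proof is in Appendix A.5. Combine this with Theorem 4.3, taking any budget $B$ with $C\varrho^{2/r}\le B\le Cc^2$. A true violation $\varepsilon\le\eta$ is then reached with

$$n=O\Big(\frac{\eta}{\varepsilon^2}\Big(\frac1{\sqrt B}+\ln\frac k\zeta\Big)\Big)$$

sensitive labels. The proxy error now governs the size of the audit and no longer limits the attainable violation. The first term is optimal already for one group.

**Theorem 5.2.** *Let $p$ be uniform on $[\frac14,\frac34]$, and let the single proxy be an independent fair coin. Fix $\eta\in(0,1]$ and $0<B\le256^{-2}$. Suppose that a learner with $n$ audit samples has $\mathbb E\,\mathsf{Exc}(h)\le B$ for every true group with $\mathsf{err}(\hat g)\le\eta$ and $\varrho\le\eta$. Then for one such group,*

$$\mathbb E\,\mathsf{ECE}(h,g)\ge\frac1{512}\min\Big(\eta,\sqrt{\frac{\eta}{512\,n\sqrt B}}\Big).$$

The proof is in Appendix A.6. At $n=0$ the bound has order $\eta$. So the floor in [BCYS25] cannot be avoided in general without some linked data.

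## 6 Conclusion

Exact multicalibration does not require the sensitive attribute at prediction time. Under overlap, proxies with constant relative error suffice, and the accuracy cost vanishes at rates whose exponents we have determined.

The results have limits. Our constants are not optimized, and we report no experiments. We take the distribution of $(X,Y)$ as known. The learned model is randomized, although the model in Theorem 4.3 is deterministic.

## Impact Statement

The correction balances errors within each score level. It does not recover the missing information about any individual, and it moves some scores away from the best individual estimate. A model that passes a multicalibration audit may therefore still lose accuracy by omitting the sensitive attribute. Using proxies and collecting audit data both call for appropriate consent and legal review.

## A Proofs

### A.1 Proof of Lemma 4.2

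Given $X$, the randomness of $h$ is independent of $(g,Y)$. Therefore $R_{j,v}(h)-\hat R_{j,v}(h)=\mathbb E[e_j(v-Y)\mathbf 1\{h=v\}]$. Since $|v-Y|\le1$ and $\mathbb E|e_j|\le\mathsf{err}(\hat g_j)$,

$$|\langle\lambda,R(h)-\hat R(h)\rangle|\le N(\lambda)\le\sum_j\mathsf{err}(\hat g_j)\max_v|\lambda_{j,v}| .\tag{1}$$

The models with levels in $V$ form a convex, weak-* compact subset of $(L^\infty)^V$. The maps $R$, $\hat R$ and $\mathsf{Exc}$ are affine and weak-* continuous. Hence $R(\mathcal H)$ and $\hat R(\mathcal H)$ are compact and convex.

Let $Q$ be the set of matrices whose $j$th row has $\ell_1$ norm at most $(1-\kappa)\mathsf{err}(\hat g_j)$ for each $j$. By (1), the support function of $R(\mathcal H)+Q$ at $\lambda$ is at least

$$\kappa N(\lambda)-N(\lambda)+(1-\kappa)N(\lambda)=0 .$$

By the separation theorem, $0\in R(\mathcal H)+Q$. Since $Q=-Q$, this proves the first claim.

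The theorem of [DWW51] states that, given finitely many finite atomless measures $\nu_i$ and a randomized $h$, there is a deterministic $h'$ with $\nu_i(h'=v)=\int h(v\mid x)\,d\nu_i$ for all $i,v$. Apply it to the measures with densities $1$, $p$, $\mathbb E[g_j\mid X]$ and $\mathbb E[g_jY\mid X]$ relative to the distribution of $X$. This preserves both $R$ and $\mathsf{Exc}$. ∎

### A.2 Proof of Theorem 4.3

For a given $\lambda$, put $u_v=\langle\lambda_v,\hat g\rangle$, so that $\langle\lambda,\hat R(h)\rangle=\mathbb E[u_h(h-p)]$. The grids below do not depend on $\lambda$. Integrating the upper bound in either overlap condition gives $b-a\ge\beta$. Implied constants depend only on $\beta$, and $\delta$ is sufficiently small in terms of $\beta$.

*Step 1: Bounding the effect of proxy errors.* We use the randomization argument of [MZ39]. Let $\epsilon_v$ be independent uniform signs. By Jensen's inequality, $\max_v|x_v|\le\mathbb E_\epsilon|\sum_v\epsilon_vx_v|\le\|x\|_2$ for every real vector $x$. Apply Definition 3.2 to $\omega=\sum_v\epsilon_v\lambda_v$ and average over the signs. This gives

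$$N(\lambda)\le\varrho\,\mathbb E\|u\|_2\le\varrho\,\mathbb E\|u\|_1 .\tag{2}$$

Definition 3.2 also gives $\mathbb E|e_j|\le\varrho\,\mathbb E\hat g_j$. So for disjoint proxies,

$$N(\lambda)\le\varrho\sum_j\mathbb E[\hat g_j]\max_v|\lambda_{j,v}|=\varrho\,\mathbb E\|u\|_\infty .\tag{3}$$

*Step 2: Weak overlap.* We construct a model with $|h-p|=O(\delta)$ and

$$\mathbb E[u_h(h-p)]\ge\delta^2\,\mathbb E\|u\|_1 .\tag{4}$$

Set $M=\lceil24/\beta^2\rceil$, $L=M\delta$ and $D=128L/\beta^2$. Let $v_1<\dots<v_K$ be the grid of spacing $\delta$ that starts at $a+L$ and ends at its last point not exceeding $b-L$. Then $K\le1/\delta$. Let $v^-$ and $v^+$ be the levels nearest to $a+D$ and $b-D$. They are distinct, and each is at least $D/2$ from both $a$ and $b$.

Give each individual a default level $d(p)$. It is the nearest level if $p\in[v_1,v_K]$, it is $v^-$ if $p<v_1$, and it is $v^+$ if $p>v_K$. Each outer interval has length at most $2L$ and lies within $2D$ of its default level. Since $\pi_{|u_v|}\le\mathbb E|u_v|/\beta$,

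$$\mathbb E\big|u_{d(p)}(d(p)-p)\big|\le\frac{\delta^2}{4\beta}\mathbb E\|u\|_1+\frac{4LD}{\beta}\big(\mathbb E|u_{v^-}|+\mathbb E|u_{v^+}|\big).\tag{5}$$

Now offer the individual at most one level, chosen at random. Each level within $L$ of $p$ is offered with probability $1/(6M)$. Each of $v^\pm$ that lies within $D/2$ of $p$ is offered with additional probability $1/4$. These probabilities sum to at most one. The model predicts an offered level $v$ if $u_v(v-p)>0$, and otherwise predicts $d(p)$.

Offering $v$ with probability $q$ within radius $\rho$ contributes

$$q\int_0^\rho x\big(\pi_{(u_v)_+}(v-x)+\pi_{(u_v)_-}(v+x)\big)\,dx\ \ge\ \frac{q\beta\rho^2}2\,\mathbb E|u_v|$$

to $\mathbb E[u_h(h-p)]$. For the first kind of offer, the coefficient is $\beta M\delta^2/12\ge2\delta^2/\beta$. For the second it is $\beta D^2/32=4LD/\beta$. The defaults subtract at most (5), and (4) follows.

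*Step 3: Strong overlap.* Put

$$\ell=\beta/4,\qquad A=1+1/\beta,\qquad W=(1+9A^2/\ell^2)^{1/3}\delta^{2/3}.$$

Let $v_1<\dots<v_K$ be the grid of spacing $\delta$ that starts at $a+W$ and ends at its last point not exceeding $b-W$. Again $K\le1/\delta$.

Condition on a value of $\hat g$. Then $u$ is a fixed vector, and the density of $p$ lies in $[\beta,1/\beta]$. Write $\psi_v=\mathbb E[(v-p)\mathbf 1\{h=v\}]$ for the conditional residual. We construct $h$ with

$$\mathbb E(h-p)^2=O(\delta^2),\qquad\langle u,\psi\rangle\ge\delta^{3/2}\|u\|_2+\delta^{4/3}\|u\|_\infty .\tag{6}$$

Using randomization, split the distribution of $p$ into four layers of constant density $\ell$ on $[a,b]$ and a remainder. Assigning the interval $[v+z,v+x]$ of one layer to level $v$, where $0\le z\le x$, adds $-\ell(x^2-z^2)/2$ to $\psi_v$. It adds $\ell(x^3-z^3)/3$ to the cost $\mathbb E(h-p)^2$. The mirror interval adds the opposite residual at the same cost.

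*Layers 1 and 2* produce the residual $\psi^*=A\delta^{3/2}u/\|u\|_2$, taken to be zero if $u=0$. Layer 1 handles the negative entries, from left to right. Put $y_i=2(\psi^*_{v_i})_-/\ell$ and $x_0=0$, and define

$$z_i=(x_{i-1}-\delta)_+,\qquad x_i=\sqrt{z_i^2+y_i}.$$

Assign $[v_i+z_i,v_i+x_i]$ to $v_i$. These intervals have disjoint interiors and give the required residuals. We must bound their cost and show that they fit inside $[a,b]$.

Let $T_j=\sum_{i\le j}(x_i^3-z_i^3)$. Since $x_i^3-z_i^3\le\frac32x_iy_i\le\frac\delta2x_i^2+\frac9{8\delta}y_i^2$, we have

$$T_j\le\frac\delta2\sum_{i\le j}x_i^2+\frac{9}{8\delta}\|y\|_2^2 .$$

Regrouping also gives $T_j=x_j^3+\sum_{i<j}\big(x_i^3-(x_i-\delta)_+^3\big)$. For every $x\ge0$ we have $x^3-(x-\delta)_+^3\ge\delta x^2-\delta^3$. As $j\le1/\delta$, it follows that

$$T_j\ge x_j^3\qquad\text{and}\qquad T_j\ge\delta\sum_{i\le j}x_i^2-\delta^2 .$$

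Combining these bounds with $\|y\|_2^2\le4A^2\delta^3/\ell^2$ yields

$$x_j^3\le T_j\le\delta^2+\frac9{4\delta}\|y\|_2^2\le W^3 .$$

So the intervals lie in $[a,b]$, and their cost is $O(\delta^2)$. Layer 2 handles the positive entries by the mirror construction.

*Layer 3* acts at a level $v$ that maximizes $|u_v|$. Assign to it an adjacent interval of length $\sqrt{2/\ell}\,\delta^{2/3}\le W$, on the side that increases $\langle u,\psi\rangle$. This adds $\delta^{4/3}\|u\|_\infty$ to $\langle u,\psi\rangle$ at cost $O(\delta^2)$.

*Layer 4* repairs the ends. Send all still unassigned mass above $v_K$ to $v_K$. Since $b-v_K\le2W$, this adds a negative residual of size at most $2W^2/\beta$. Cancel it exactly with an interval $[v_K-x,v_K]$ of layer 4, where $x\le4W/\beta$. Do the same at $v_1$. For small $\delta$, the two intervals are disjoint and lie in $[v_1,v_K]$. The total cost is $O(W^3)=O(\delta^2)$.

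Finally, round all remaining mass to the nearest level. This costs at most $\delta^2$ and changes each $\psi_v$ by at most $\delta^2/\beta$. The change has $\ell_2$ norm at most $\delta^{3/2}/\beta=(A-1)\delta^{3/2}$, so (6) holds. Averaging (6) over the values of $\hat g$ gives a model with $\mathsf{Exc}(h)=O(\delta^2)$ and

$$\langle\lambda,\hat R(h)\rangle\ge\delta^{3/2}\,\mathbb E\|u\|_2+\delta^{4/3}\,\mathbb E\|u\|_\infty .\tag{7}$$

*Step 4: Conclusion.* The three rows of the table follow from (2) and (4), from (2) and (7), and from (3) and (7), respectively. Since $p$ has a density, the distribution of $X$ is atomless, and Lemma 4.2 gives a deterministic model. For the last claim take $\delta=\varrho^{1/r}$. ∎

### A.3 Proof of Theorem 4.4

*Step 1: A common construction.* Let $p$ be uniform on $[\frac14,\frac34]$, and divide this interval into bins $I_1,\dots,I_m$ of width $1/(2m)$, with $m$ large. The risk is within $1/(64m)$ of an endpoint of its bin with probability $1/16$. Markov's inequality therefore gives

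$$\mathbb E(h-p)^2\le(256m)^{-2}\ \Longrightarrow\ \mathbb P[h\text{ lies in the bin of }p]\ge7/8 .\tag{8}$$

The same holds conditionally on any event under which $p$ remains uniform within each bin.

Given $(X,Y)$, let $g_j$ be Bernoulli with mean $\hat g_j(1-\theta Y\mathbf 1\{p\in I_j\})$. Then $e_j=-\theta\hat g_jY\mathbf 1\{p\in I_j\}$. Sum $R_{j,v}$ over $v\in I_j$, and use that $p(1-h)\ge1/16$ when $p,h\in I_j$. This gives

$$\sum_j\mathsf{ECE}(h,g_j)\ge\frac\theta{16}\sum_j\mathbb E[\hat g_j\mathbf 1\{p,h\in I_j\}]-\sum_j\mathbb E[\hat g_j|h-p|\mathbf 1\{h\in I_j\}].\tag{9}$$

*Step 2: Strong overlap.* Take $k=m$ proxies that are fair coins, independent of each other and of $p$. Put $\theta=1/m$, so that $\eta\le1/(2m^2)$. Khintchine's inequality gives $\mathbb E|\langle\omega,\hat g\rangle|\ge\|\omega\|_1/(3\sqrt m)$, whence $\varrho\le\frac32m^{-3/2}$.

Suppose $\mathsf{Exc}(h)\le(256m)^{-2}$. By (8), the first sum on the right of (9) is at least $\frac12-\frac18$. The second is at most $\mathbb E|h-p|\le1/(256m)$. Hence $\mathsf{ECE}^{\max}(h)\ge5/(256m^2)\ge\eta/32$, which proves part 2.

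*Step 3: A single group.* Keep only the first group of Step 2. Then $\varrho\le m^{-2}$. Suppose $\mathsf{Exc}(h)\le B=m^{-1}(256m)^{-2}$. Applying (8) conditionally on $p\in I_1$ shows that the first term on the right of (9) is at least $6/(256m^2)$.

If $h\in I_1$ and $p\notin I_1\cup I_2$, then $|h-p|\le2m(h-p)^2$. Using Cauchy–Schwarz on $I_1\cup I_2$, the second term is at most $\sqrt{2B/m}+2mB\le2/(256m^2)$. The violation is thus at least $1/(64m^2)\ge\eta/32$, which proves part 3.

*Step 4: Weak overlap.* Let $H=2(1+\ln m)$. Add a feature $J$ which, given $p\in I_i$, equals $j\in\{1,\dots,m\}$ with probability $1/(H(|i-j|+1))$ and otherwise equals $0$. Define

$$\hat g_j=\frac{|i-j|+1}{m}\mathbf 1\{J=j\}\quad\text{when }p\in I_i,\qquad\theta=\frac{\sqrt H}m .$$

The proxies are disjoint and $\mathbb E[\hat g_j\mid p]=1/(mH)$. Hence weak overlap holds with $\beta=1/2$, and $\theta/(4m)\le\varrho\le\theta/m$.

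Suppose $\mathsf{Exc}(h)\le B=H^{-1}(256m)^{-2}$, a quantity of order $\varrho/\ln^{3/2}(1/\varrho)$. The event that $J$ indexes the bin of $p$ has probability $1/H$ and is independent of $p$. Applying (8) conditionally on it, the first term on the right of (9) is at least

$$\frac\theta{16}\cdot\frac7{8mH}=\frac{14\sqrt B}m .$$

When $h\in I_j$ we have $\hat g_j\le2|h-p|+2/m$. So the second term is at most $2B+2\sqrt B/m\le3\sqrt B/m$. The violation is positive, which proves part 1. ∎

### A.4 Proofs of Theorems 4.5 and 4.6

**Theorem 4.5.** Choose $\omega$ with $\frac12\mathbb E[\min(p,1-p)]\sum_j\eta_j|\omega_j|>\mathbb E|\langle\omega,\hat g\rangle|$. With probability $1-\eta_j$, independently of $(X,Y)$, set $g_j=\hat g_j$. Otherwise set $g_j=1-Y$ if $\omega_j>0$, and $g_j=Y$ if $\omega_j\le0$.

Suppose that $h$ is exactly multiaccurate. The first group gives $\mathbb Eh=\mathbb EY$. Hence $\mathbb E[(1-Y)h]$ and $\mathbb E[Y(1-h)]$ have a common value $t$, and

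$$2t=\mathbb E[(1-p)h+p(1-h)]\ge\mathbb E\min(p,1-p).$$

We reach the contradiction

$$0=\sum_j\frac{\omega_j}{1-\eta_j}\mathbb E[g_j(h-Y)]\ge-\mathbb E|\langle\omega,\hat g\rangle|+t\sum_j\eta_j|\omega_j|>0 .\qquad∎$$

**Theorem 4.6.** *Step 1: Sufficiency.* Take a grid from $v_1=\mu_{\min}-\sigma/2$ to $v_K=\mu_{\max}+\sigma/2$ with spacing at most $\sigma^2/4$. It lies in $[0,1]$. By (3) and Lemma 4.2 with $B=1$, it suffices to show that in each cell

$$\int F\,d\nu\ge\sigma^2/8,\qquad F(t)=\max_vu_v(v-t),$$

whenever $\|u\|_\infty=1$. Here $\nu$ is the distribution of $p$ in the cell. The function $F$ is convex, and choosing the nearest level shows that $F\ge-\sigma^2/8$ on $[v_1,v_K]$.

By symmetry, assume that some $u_v=-1$. Then $F(t)\ge t-v_K$. Let $\nu'$ be $\sigma/2$ times the restriction of $\nu$ to $(v_K,1]$. The definition of $\sigma$ gives $\int F\,d\nu'\ge\sigma^2/4$.

The measure $\nu-\nu'$ has mean in $[v_1,v_K]$. Indeed, removing $\nu'$ lowers the mean, and $\int(t-v_1)\,d(\nu-\nu')\ge\sigma/2-\sigma/2=0$. Jensen's inequality now gives $\int F\,d(\nu-\nu')\ge-\sigma^2/8$. Adding the two bounds proves the claim.

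*Step 2: Necessity.* If $\sigma=0$, there are cells $i\ne j$ such that, almost surely on cell $j$, either $p\le\mu_i$ or $p\ge\mu_i$. To see this, take a cell $j$ that attains $\sigma=0$. If the relevant extreme base rate belongs to another cell, call that cell $i$. Otherwise $p$ is constant on cell $j$, and any $i\ne j$ works. By symmetry, assume $p\le\mu_i$ on cell $j$.

Fix $\theta\in(0,1)$ and define the true partition as follows. With probability $\theta$, an individual outside cell $j$ with $Y=0$ moves to group $j$. With probability $\theta$, an individual in cell $j$ with $Y=1$ moves to group $i$. All proxy errors are at most $\theta$. Moreover,

$$\mathbb E[g_j(v-Y)\mid X]=\begin{cases}v-p+\theta p(1-v)&\text{in cell }j,\\ \theta(1-p)v&\text{elsewhere.}\end{cases}$$

This is strictly positive whenever $v\ge\mu_i$. A model calibrated on group $j$ must therefore have $h<\mu_i$ almost surely. But group $i$ has lost only individuals with $Y=0$ and gained only individuals with $Y=1$. Its true base rate is at least $\mu_i$, so the model is biased on it. ∎

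### A.5 Proof of Theorem 5.1

The class $\mathcal H$ is convex, so $\mathsf{Exc}(\bar h)\le B$. Given the past, $D^t$ has mean $\Delta^t=R(h_t)-\hat R(h_t)$. Its rows satisfy $\|D^t_j\|_1\le1$ and $\mathbb E\|D^t_j\|_1^2\le\eta$. We use the identity

$$\Phi(S)=\sum_j\mathbb E_\epsilon\exp(s\langle\epsilon,S_j\rangle),$$

where $\epsilon$ is uniform on $\{\pm1\}^V$. We also use $s\le1$ and the bound $\exp(x)\le1+x+x^2$ for $|x|\le1$.

*Step 1: The potential.* Put $S'=S^{t-1}+\hat R(h_t)$ and $\lambda=\nabla\Phi(S')$. First-order optimality and Definition 4.1, applied to $-\lambda$, give

$$\langle\lambda,\hat R(h_t)\rangle=\min_{h\in\mathcal H}\langle\lambda,\hat R(h)\rangle\le-\kappa N(\lambda).$$

By convexity, $\Phi(S')\le\Phi(S^{t-1})-\kappa N(\lambda)$. Since $\sum_j\max_v|\lambda_{j,v}|\le s\Phi(S')$, inequality (1) gives $\langle\lambda,\Delta^t\rangle\le N(\lambda)\le s\eta\Phi(S')$. Conditionally on the past,

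$$\mathbb E\Phi(S^t)\le\Phi(S')+\langle\lambda,\Delta^t\rangle+s^2\eta\Phi(S')\le\big(1+s(1-\kappa)\eta+s^2\eta\big)\Phi(S^{t-1}).$$

Hence $\mathbb E\Phi(S^n)\le k\exp\big(ns(1-\kappa)\eta+ns^2\eta\big)$.

*Step 2: The sampling error.* Let $M=\sum_t(D^t-\Delta^t)$. For fixed $j$ and $\epsilon$, put $\xi=\langle\epsilon,D^t_j\rangle$. Conditionally on the past, $\mathbb E\exp(s\xi)\le\exp(s\mathbb E\xi+s^2\eta)$. Iterating gives $\mathbb E\Phi(M)\le k\exp(ns^2\eta)$.

*Step 3: Conclusion.* For every $S$ we have $\Phi(S)\ge2^{-|V|}\exp(s\max_j\|S_j\|_1)$. Apply Markov's inequality twice, each time with failure probability $\zeta/2$. Since $nR(\bar h)=S^n-M$, we obtain

$$\mathsf{ECE}^{\max}(\bar h)\le(1-\kappa)\eta+\frac{2\Lambda}{ns}+2s\eta .$$

Substituting the value of $s$ completes the proof. ∎

### A.6 Proof of Theorem 5.2

We use Assouad's method. Take the bins of Appendix A.3 with $m=\lfloor1/(256\sqrt B)\rfloor\ge1/(512\sqrt B)$. Put $d=\frac12\min(\eta,\sqrt{\eta m/n})$, and draw $\theta_1,\dots,\theta_m$ independently and uniformly from $\{\eta/2,\eta/2+d\}$.

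The true group equals the proxy, except that members with $Y=1$ and $p\in I_i$ leave it with probability $\theta_i$. Both $\mathsf{err}(\hat g)$ and $\varrho$ are at most $\eta$.

The likelihood factorizes over bins, so the $\theta_i$ remain independent given the audit sample and the learner's random seed. Let $q_i\le1/2$ be the smaller of the two posterior probabilities for $\theta_i$. A record carries information about $\theta_i$ with probability at most $1/(2m)$. Changing $\theta_i$ alone therefore changes the distribution of the sample by a KL divergence of at most

$$\frac n{2m}\cdot\frac{4d^2}\eta\le\frac12 .$$

Pinsker's inequality bounds the total variation distance by $1/2$, and the bound survives averaging over the other coordinates. Hence $\mathbb Eq_i\ge1/4$.

Fix the output $h$. For $v\in I_i$, the residual $R_{1,v}(h)$ is affine in $\theta_i$, with slope at least $\mathbb P[\hat g=1,p\in I_i,h=v]/16$. Conditioning on the other coordinates shows that the posterior mean of $|R_{1,v}(h)|$ is at least $dq_i$ times this slope. With $L_i=\mathbb P[p\in I_i,h\notin I_i]$, we obtain

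$$\mathbb E\,\mathsf{ECE}(h,g)\ge\frac d{16}\,\mathbb E\sum_iq_i\Big(\frac1{2m}-L_i\Big)\ge\frac d{16}\Big(\frac18-\frac12\mathbb E\sum_iL_i\Big).$$

Applying (8) over all the randomness gives $\mathbb E\sum_iL_i\le1/8$. The average violation is thus at least $d/256$, and some choice of $(\theta_i)$ attains at least this average. ∎
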